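\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb, amsmath}
\usepackage[boxed]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Proof}{\noindent{\bf Proof.}\ \ }
\newcommand{\bbox}{\hfill$\blacksquare$\medbreak}

\begin{document}

\title{A short proof of the $\tilde{O}(\frac{1}{\sqrt{T}})$ error bound for
online retrieval of heavily perturbed statistical databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the error bound for online database retrieval}
\institute{}

\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Choromanski,
Rostamizadeh and Syed. It says that $T$ random linear queries to a hidden
database $w^{*}\in[0,1]^{D}$ can be answered online with average error
$\tilde{O}(\frac{1}{\sqrt{T}})$ and $O(\log T)$ memory, even though each query
reveals only how a noisy answer compares with a threshold. Our algorithm is
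deterministic. It moves the threshold along a fixed grid and fits the returned
bits by least squares. The analysis consists of one exponential-moment
estimate and a count of the possible memory states. For queries from a
$d$-dimensional subspace it gives average error $O(Dd\sqrt{\log(DT)/T})$ with
probability at least $1-T^{-3}$, whatever the query distribution. This implies
the original bound for all values of the parameters.
\end{abstract}

\section{Introduction}

A common way to protect a statistical database is to add noise to its answers.
Reconstruction attacks (\cite{DN03,DMT07}) show where this protection fails:
noise of order $o(\sqrt{D})$ does not hide a database with $D$ entries.
Choromanski, Rostamizadeh and Syed \cite{CRS15} studied an adversary in a much
weaker position. The noise is random and of order $D$, the queries come from
an unknown distribution on a $d$-dimensional subspace, and each of them must
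be answered when it arrives. The database reveals only whether its noisy
answer exceeds a threshold. They showed that logarithmic memory still suffices
for average error $\tilde{O}(\frac{1}{\sqrt{T}})$ on $T$ queries. Their proof,
the only one of this theorem that we know, follows a noisy bisection of a
hypercube. It has to control the geometry of slanted cuts, the waiting time
for queries nearly parallel to each basis vector, the reliability of each
vote, and the mass of the noise near zero at each scale.

The aim of this paper is to prove the same theorem without any of these steps.
If the thresholds are spread evenly over the range of the noisy answers, then
the returned bit is on average a linear function of the query, up to a
negligible error. So we fit the bits by least squares. To save memory we keep
the normal equations in integers. This leaves only polynomially many (in $T$)
possible predictors, and a union bound over all of them finishes the proof.
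The only probabilistic tools are Markov's inequality and the bound
$e^{s}\leq 1+s+s^{2}$ for $|s|\leq 1$.

The ingredients are known. Making a bit unbiased by a uniformly random
threshold is called dithering; see \cite{TR18,HS26} for its use in regression.
The closest algorithm to ours is the estimation step in the pricing policy of
Fan, Guo and Yu \cite{FGY21}, who apply least squares to dithered bits in
episodes of doubling length. Their guarantee needs a lower bound on the
covariance of the features, which the model of \cite{CRS15} does not supply.
Zhang, Zhao and Guo \cite{ZZG21} need no such condition for their quasi-Newton
method. They use a matrix potential and martingale estimates, obtain an
asymptotic bound, and require the noise density to be bounded below.
Distribution-free bounds for clipped least squares on identically distributed
data appear in \cite{GKKW02,MVZ21}. Our Lemma~\ref{lem:moment} is a version of
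the classical argument for the square loss over a finite class (see Barron
\cite{B91}), and bounding the error of a hypothesis by its description length
is Occam's razor \cite{BEHW87}. We use none of these results as a black box.
Our contribution is to observe that a fixed grid can replace the random
thresholds, and that the rounding needed for the memory bound already makes
the class finite. The proof then needs no eigenvalue estimates, martingales or
symmetrization.

\section{Model description and main result}

We use the model of \cite{CRS15}. The database is a vector
$w^{*}\in[0,1]^{D}$. The queries $q^{1},\ldots,q^{T}\in[0,1]^{D}$, where
$T\geq 2$, are nonzero and are drawn independently from an unknown
distribution $\mathcal{D}$ on a linear subspace $\mathcal{U}$ of dimension
$d\leq D$. The noisy answer to $q^{t}$ is
$$\tilde{a}^{t}=w^{*}\cdot q^{t}+D\mathcal{E}^{t}.$$
Here the $\mathcal{E}^{t}$ are copies of a random variable
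$\mathcal{E}\in[-u,u]$ with known distribution, independent of one another and
of the queries. As in \cite{CRS15}, $u$ is a constant, and the algorithm is
given $T$ and an orthonormal basis $e^{1},\ldots,e^{d}$ of $\mathcal{U}$.

In round $t$ the algorithm sees $q^{t}$, picks one threshold $\theta^{t}$ and
receives the bit
$$
\mathcal{O}(\tilde{a}^{t},\theta^{t})=
\begin{cases}
1 & \text{if } \tilde{a}^{t}>\theta^{t},\\
0 & \text{otherwise.}
\end{cases}
$$
It must output an answer $z^{t}$ before the next round. Its average error is
$$e_{av}=\frac{1}{T}\sum_{t=1}^{T}|z^{t}-w^{*}\cdot q^{t}|.$$
Following \cite{CRS15}, the memory bound $O(\log T)$ treats $d$ and $D$ as
constants. Logarithms are natural.

\begin{definition}
Let $p_{\mathcal{D},\phi}$ be the minimum, over $j=1,\ldots,d$, of the
probability that a query drawn from $\mathcal{D}$ makes an angle of at most
$\phi$ with $e^{j}$.
\end{definition}

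The theorem to be proved is the following.

\begin{theorem}[Choromanski, Rostamizadeh and Syed]
\label{thm:crs}
Let $\phi=2\arcsin(\frac{1}{64\sqrt{d}})$ and $r=2/p_{\mathcal{D},\phi}^{2}$.
Some algorithm that follows the protocol and uses $O(\log T)$ memory has
$$e_{av}=O\Big(\frac{1}{\sqrt{T}}\big(rD^{\frac{7}{2}}d+\sqrt{D}\log T\big)\Big)$$
with probability at least
$1-O\big(\frac{\log(dDT)}{T^{3}}+\frac{d\log(dT)}{T^{30}}\big)$.
\end{theorem}

We obtain it from a stronger bound that does not involve $r$.

\begin{theorem}
\label{thm:main}
The deterministic algorithm \textit{SweepAndFit} follows the protocol, uses
$O(\log T)$ bits of memory, and with probability at least $1-T^{-3}$ has
$$e_{av}\leq 210\,(1+2u)\,Dd\,\sqrt{\frac{\log(DT)}{T}}.$$
\end{theorem}

\section{The Algorithm}

Put $\mu=D\,\E[\mathcal{E}]$ and $B=(1+2u)D$, so that
$|\tilde{a}^{t}-\mu|\leq B$ always holds. Split the rounds into the
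\textit{phases}
$$P_{n}=\{n,\ldots,2n-1\}\cap\{1,\ldots,T\},$$
where $n\leq T$ runs over the powers of two $1,2,4,\ldots$ For $t\in P_{n}$
let $\tau^{t}=\frac{2t+1}{n}-3$. If $[-1,1]$ is cut into $n$ equal intervals,
then $\tau^{t}$ runs through their midpoints as $t$ goes from $n$ to $2n-1$.
The threshold in round $t$ is $\mu+B\tau^{t}$.

A query $q$ is represented by the integer vector
$$x(q)=\big(\lfloor T\,e^{1}\cdot q\rfloor,\ldots,
\lfloor T\,e^{d}\cdot q\rfloor\big).$$
For $v\in\mathbb{R}^{d}$, let $f_{v}(q)$ be the point of $[-1,1]$ nearest to
$v\cdot x(q)$. In each phase the algorithm answers with the predictor fitted
in the previous phase, while it collects data for the next fit.

\medskip
\begin{algorithm}[H]
\textbf{Algorithm 1 - \textit{SweepAndFit}}\\
\textbf{Input:} Queries $q^{1},\ldots,q^{T}$, one per round, and the oracle
$\mathcal{O}$.\\
\textbf{Output:} Answers $z^{1},\ldots,z^{T}$, one per round.\\
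\Begin{
  Set $v\leftarrow 0$.\\
  \For{$n=1,2,4,\ldots$ with $n\leq T$}{
    Set $A\leftarrow 0\in\mathbb{Z}^{d\times d}$ and
    $b\leftarrow 0\in\mathbb{Z}^{d}$.\\
    \For{$t\in P_{n}$}{
      Output $z^{t}=Bf_{v}(q^{t})$.\\
      Set $y^{t}\leftarrow 2\,\mathcal{O}(\tilde{a}^{t},\mu+B\tau^{t})-1$.\\
      Set $A\leftarrow A+x(q^{t})x(q^{t})^{\top}$ and
      $b\leftarrow b+y^{t}x(q^{t})$.\\
    }
    Set $v$ to a solution of $Av=b$.\\
  }
}
\end{algorithm}
\medskip

The system $Av=b$ consists of the normal equations of least squares. It is
therefore solvable, even if $A$ is singular, and every solution minimizes
$\sum_{t\in P_{n}}(y^{t}-v\cdot x(q^{t}))^{2}$. We take the solution given by
Gauss--Jordan elimination with the free variables set to zero, so that $v$ is
a function of $(A,b)$.

\section{Theoretical analysis}

We state three lemmas and deduce both theorems from them. The short proofs of
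the lemmas are in the Appendix.

Let $g(q)=w^{*}\cdot q/B\in[0,1]$ be the rescaled exact answer. In the lemmas,
$n$ is a power of two with $2n\leq T$, so $P_{n}$ has exactly $n$ rounds and
is followed by $P_{2n}$. For a function $f$ of the query, define its loss in
$P_{n}$ and its squared error in $P_{2n}$ by
$$L(f)=\sum_{t\in P_{n}}\big(y^{t}-f(q^{t})\big)^{2},\qquad
S(f)=\sum_{t\in P_{2n}}\big(f(q^{t})-g(q^{t})\big)^{2}.$$

The first lemma says that the bits of a phase, taken together, are almost
unbiased.

\begin{lemma}
\label{lem:sweep}
For every query $q$,
$$\Big|\sum_{t\in P_{n}}\E[\,y^{t}\mid q^{t}=q\,]-n\,g(q)\Big|\leq 1.$$
\end{lemma}

As a result, a fixed predictor is unlikely both to fit the bits of one phase
and to be inaccurate in the next.

\begin{lemma}
\label{lem:moment}
For every fixed measurable function $f$ with values in $[-1,1]$,
$$\E\exp\Big(\frac{L(g)-L(f)}{32}+\frac{S(f)}{256}\Big)\leq e^{1/8}.$$
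\end{lemma}

The last lemma says that the algorithm's predictor does fit the bits, and that
it has few possible values.

\begin{lemma}
\label{lem:fit}
The predictor $\hat{f}=f_{v}$ computed at the end of $P_{n}$ satisfies
$L(\hat{f})\leq L(g)+5$. It belongs to a non-random family $\mathcal{F}$ of at
most $K=(DT)^{10d^{2}}$ functions of the form $f_{v}$.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{thm:main}.}\ \
The algorithm calls the oracle once per query, and its memory is counted in
Appendix~\ref{sec:running}. By Lemma~\ref{lem:fit}, for every outcome,
$$\exp\Big(\frac{S(\hat{f})}{256}\Big)\leq e^{5/32}\sum_{f\in\mathcal{F}}
\exp\Big(\frac{L(g)-L(f)}{32}+\frac{S(f)}{256}\Big),$$
since the term $f=\hat{f}$ alone is large enough. By Lemma~\ref{lem:moment},
the right side has expectation at most $e^{9/32}K\leq 2K$. Markov's inequality
now shows that, except with probability $2T^{-4}$,
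$$S(\hat{f})\leq 256\log(KT^{4})\leq M^{2},
\qquad\text{where } M=60\,d\sqrt{\log(DT)}.$$

There are at most $T/2$ values of $n$ with $2n\leq T$, and the single answer
of the first phase has error at most $B\leq BM$. Hence, with probability at
least $1-T^{-3}$, the squared errors $(z^{t}-w^{*}\cdot q^{t})^{2}$ add up to
at most $B^{2}M^{2}$ in every phase. By the Cauchy--Schwarz inequality, the
absolute errors in $P_{n}$ then add up to at most $BM\sqrt{n}$. Summing over
the powers of two $n\leq T$ gives
$$T\,e_{av}\leq\frac{BM\sqrt{T}}{1-2^{-1/2}}\leq 210\,Bd\sqrt{T\log(DT)},$$
as claimed.
\bbox

\noindent{\bf Proof of Theorem \ref{thm:crs}.}\ \
Put $\kappa=105(1+2u)$. By Theorem~\ref{thm:main} and the inequality
$2\alpha\beta\leq\alpha^{2}+\beta^{2}$, with probability at least $1-T^{-3}$,
\begin{align*}
\sqrt{T}\,e_{av}\leq 2\kappa Dd\sqrt{\log(DT)}
&\leq\kappa^{2}D^{\frac{3}{2}}d^{2}+\sqrt{D}\log D+\sqrt{D}\log T\\
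&\leq 2\kappa^{2}D^{\frac{5}{2}}d+\sqrt{D}\log T.
\end{align*}
Since $r\geq 2$, this is at most $\kappa^{2}rD^{\frac{7}{2}}d+\sqrt{D}\log T$.
The failure probability $T^{-3}$ is within the allowed bound.
\bbox

\section{Conclusions}

We have proved the main theorem of \cite{CRS15} with thresholds that are fixed
in advance. The bound does not depend on the query distribution. Of the noise
we used only its mean and its range, whereas the original analysis also uses a
density that is continuous and positive at zero.

Even the basis of $\mathcal{U}$ can be dispensed with. If \textit{SweepAndFit}
is run with the standard basis of $\mathbb{R}^{D}$, the last calculation gives
$\sqrt{T}\,e_{av}\leq 2\kappa^{2}D^{\frac{7}{2}}+\sqrt{D}\log T$, which still
implies Theorem~\ref{thm:crs}.

There are two costs, and neither affects that theorem. Apart from the basis we
store $O(d^{2})$ numbers, where the bisection algorithm stores $O(d)$, and our
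$O(dD)$ time per query is amortized. We have not treated the by-products of
bisection in \cite{CRS15}, namely the recovery of the projection of $w^{*}$
onto $\mathcal{U}$ and the batch corollary.

\appendix

\section{Running time and memory usage}
\label{sec:running}

The basis, the constants $\mu$ and $B$, and the current query are read-only
inputs. Between rounds the algorithm keeps only $t$, $n$, $A$, $b$ and $v$.
Since $|e^{j}\cdot q|\leq\sqrt{D}\leq D$, the entries of $x(q)$ lie in
$[-DT,DT]$. So the entries of $A$ and $b$ are integers of absolute value at
most $D^{2}T^{3}$.

After each pivot of Gauss--Jordan elimination, every nonzero entry is, up to
sign, a quotient of two minors of the original matrix $(A\,|\,b)$. This is
Cramer's rule; see also \cite{E67}. These minors have absolute value at most
$d!\,(D^{2}T^{3})^{d}$, so in lowest terms each entry, and each coordinate of
$v$, has $O(d\log(DT))$ bits. The algorithm thus uses $O(d^{2}\log(DT))$ bits
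between rounds and $O(d^{3}\log(DT))$ bits during elimination. Both are
$O(\log T)$ for fixed $d$ and $D$.

A round takes $O(dD)$ arithmetic operations to compute $x(q^{t})$ and
$O(d^{2})$ for the rest. At the end of $P_{n}$ the matrix $A$ has rank at most
$|P_{n}|$, so elimination needs at most $|P_{n}|$ pivots, each costing
$O(d^{2})$ operations. The amortized cost is therefore $O(dD)$ per query.

\section{Proof of Lemma \ref{lem:sweep}}

\Proof
Let $c=g(q)+(D\mathcal{E}-\mu)/B$. Then $c\in[-1,1]$ and $\E[c]=g(q)$. Given
$q^{t}=q$, the bit $y^{t}$ has the same distribution as the variable that is
$1$ if $c>\tau^{t}$ and $-1$ otherwise. So the sum in the lemma equals
$\E[2N-n]$, where $N$ is the number of $t\in P_{n}$ with $\tau^{t}<c$. The
$\tau^{t}$ are the midpoints of $n$ equal intervals that make up $[-1,1]$.
Hence $|N-\frac{n(1+c)}{2}|\leq\frac{1}{2}$, that is, $|2N-n-nc|\leq 1$.
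Taking expectations gives the lemma.
\bbox

\section{Proof of Lemma \ref{lem:moment}}

\Proof
If $|X|\leq 1$, then $e^{X}\leq 1+X+X^{2}$, and so
\begin{equation}
\label{eq:exp}
\E[e^{X}]\leq\exp\big(\E[X]+\E[X^{2}]\big).
\end{equation}
Put $h=f-g$ and $\sigma^{2}=\E_{q\sim\mathcal{D}}[h(q)^{2}]$, and note that
$|h|\leq 2$. We have $L(g)-L(f)=\sum_{t\in P_{n}}Z_{t}$, where, with all
functions evaluated at $q^{t}$,
$$Z_{t}=2h\,(y^{t}-g)-h^{2}=h\,(2y^{t}-f-g).$$
Every $q^{t}$ has distribution $\mathcal{D}$, so the first expression and
Lemma~\ref{lem:sweep} give
\begin{align*}
\sum_{t\in P_{n}}\E[Z_{t}]
&=\E_{q\sim\mathcal{D}}\Big[2h(q)\Big(\sum_{t\in P_{n}}
\E[\,y^{t}\mid q^{t}=q\,]-n\,g(q)\Big)\Big]-n\sigma^{2}\\
&\leq 4-n\sigma^{2}.
\end{align*}
The second expression gives $|Z_{t}|\leq 4|h(q^{t})|\leq 8$, and hence
$\E[Z_{t}^{2}]\leq 16\sigma^{2}$.

The thresholds are fixed in advance, so the pairs $(q^{t},y^{t})$ are
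independent and the expectation in the lemma is a product over the rounds. For
$t\in P_{n}$, apply \eqref{eq:exp} to $X=Z_{t}/32$. For each of the at most
$2n$ rounds $t\in P_{2n}$, apply it to $X=h(q^{t})^{2}/256\in[0,1]$, for which
$\E[X]+\E[X^{2}]\leq 2\,\E[X]=\sigma^{2}/128$. The product is at most
$$\exp\Big(\frac{4-n\sigma^{2}}{32}+\frac{16n\sigma^{2}}{32^{2}}
+\frac{2n\sigma^{2}}{128}\Big)=e^{1/8},$$
since the terms in $\sigma^{2}$ cancel.
\bbox

\section{Proof of Lemma \ref{lem:fit}}

\Proof
Define $v^{*}\in\mathbb{R}^{d}$ by $v^{*}_{j}=(e^{j}\cdot w^{*})/(BT)$. For
$q\in\mathcal{U}$ we have $g(q)=\sum_{j}v^{*}_{j}\,(T\,e^{j}\cdot q)$, and so
$$|v^{*}\cdot x(q)-g(q)|\leq\|v^{*}\|_{1}\leq\frac{\sqrt{dD}}{BT}
\leq\frac{1}{T}.$$
Moving a number to the nearest point of $[-1,1]$ does not increase its
distance from $y^{t}=\pm 1$. Using this, then the minimality of $v$, and then
$|y^{t}-g(q^{t})|\leq 2$, we get
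\begin{align*}
L(\hat{f})&\leq\sum_{t\in P_{n}}\big(y^{t}-v\cdot x(q^{t})\big)^{2}
\leq\sum_{t\in P_{n}}\big(y^{t}-v^{*}\cdot x(q^{t})\big)^{2}\\
&\leq L(g)+n\Big(\frac{4}{T}+\frac{1}{T^{2}}\Big)\leq L(g)+5.
\end{align*}
Finally, $\hat{f}$ is determined by $(A,b)$. This pair consists of
$d^{2}+d\leq 2d^{2}$ integers, and by Appendix~\ref{sec:running} each of them
has at most $2D^{2}T^{3}+1\leq(DT)^{5}$ possible values. So the family
$\mathcal{F}$ of all predictors that can arise has at most $(DT)^{10d^{2}}$
members.
\bbox

\end{document}
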